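# Confidence Intervals for Random Forests without Asymptotic Normality: Little Bags and Gaussian Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct confidence intervals for bagged learners and random forests from the replicates that make up the prediction. Wager, Hastie and Efron (2014) obtain error bars from jackknife variance estimates and $B=\Theta(n)$ replicates, where $n$ is the sample size. Later coverage theorems require subsampling and a Gaussian limit. We replace the standard error by two weighted averages of order statistics. The resulting interval applies to the ordinary bootstrap, and $B$ may grow arbitrarily slowly with $n$. The main condition is that no single observation has appreciable influence on the resampling distribution. The interval then covers the sampling median of the bagged prediction with at least nominal asymptotic probability, even when there is no Gaussian limit and the variance cannot be estimated consistently. In the asymptotically linear case it agrees with the Gaussian interval based on the true variance. For a bagged decision stump, the 95% infinitesimal jackknife interval has limiting coverage 77%, while ours has limiting coverage 95%.

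## 1 Introduction

Bagging (Breiman, 1996) and random forests (Breiman, 2001) average a base learner over bootstrap samples. Building on Efron (1992, 2014), Wager, Hastie and Efron (2014) showed how to extract a variance estimate $\hat V$ from these same samples, using the jackknife or the infinitesimal jackknife (IJ). Their bias correction reduces the required number of replicates from $\Theta(n^{1.5})$ to $\Theta(n)$. They report the interval $\hat\theta\pm z\hat V^{1/2}$, with $z$ a normal quantile.

Such an interval presumes that the prediction is nearly Gaussian and that $\hat V$ is nearly its variance. Both presumptions can fail for the unstable learners that bagging is meant to improve. Consider a stump that votes for class 1 when a sample mean is positive, with a population mean close to zero. The bagged vote is approximately $\Phi(X)$, where $X$ is Gaussian with unit variance and $\Phi$ is the normal distribution function (Bühlmann and Yu, 2002). Its variance has no consistent estimator, and the IJ interval undercovers even with $B=\infty$. A correct interval is $[\Phi(X-z),\Phi(X+z)]$, but writing it down requires knowing how the learner works.

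We give a rule that finds this interval from the replicates alone, and that remains valid for learners with no such description. We grow the forest in small groups, sort the group averages, and average them again with weights shifted toward either tail. Compared with the result of Wager et al., the rule has a coverage theorem that needs neither normality nor a consistent variance estimate, and its replicate requirement has no factor depending on $n$.

Section 2 states the results, and Section 3 applies them to examples. Section 4 bounds the Monte Carlo error of the endpoints. Section 5 studies their sampling distribution and proves the coverage theorem. The remaining calculations are in the appendices.

### 1.1 Related Work

The general coverage theorems for ensembles that we know rest on a dominant Hájek projection and subsamples of size $o(n)$. They include those of Mentch and Hooker (2016) and Wager and Athey (2018); see also Peng et al. (2022) and Juergens (2025). RoyChowdhury and Lam (2026) prove coverage with a budget comparable to that of the ensemble itself, for subsamples of size $o(n^{1/4})$. Xu et al. (2022) estimate the variance without bias for subsamples of size at most $n/2$. For the ordinary bootstrap, Peng et al. (2021) show that the IJ can be substantially biased.

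Some general methods avoid normality by working at a smaller sample size. Subsampling (Politis and Romano, 1994) needs a limit law shared by the two sample sizes. The HulC (Kuchibhotla et al., 2024) covers the median of an estimator trained on one of several disjoint batches. Our target concerns the forest trained on all $n$ observations.

Several of our ingredients are known. Grouping trees into little bags is due to Sexton and Laake (2009), and Athey et al. (2019) use it with half-samples to estimate variances. Our weights define the distortion introduced by Wang (2000) for pricing risk. Kumar et al. (2020) use the same transform to bound how far a Gaussian-smoothed classifier moves when its input is perturbed, and the underlying gradient bound appears in Bakry and Ledoux (1996). Our proof adapts the isoperimetric inequality of Bobkov (1997) and the level-one inequality of Khot et al. (2007). What we add is the use of these ideas to control the sampling distribution of a bagged learner on arbitrary independent data.

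## 2 Interval Estimates for Bagged Predictors

Let $Z_1,\dots,Z_n$ be independent training examples, not necessarily identically distributed. Fix a test point. Let $t^*=t(Z_1^*,\dots,Z_n^*;\xi)$ be the prediction of a base learner trained on a bootstrap sample with independent auxiliary noise $\xi$. Stars on $\mathbb E$, $\mathbb P$ and $\operatorname{Var}$ mean that the data are held fixed. We assume $\mathbb E_*[t^{*2}]<\infty$ and write
$$\hat\theta^\infty=\mathbb E_*[t^*],\qquad V=\operatorname{Var}[\hat\theta^\infty],\qquad v=\operatorname{Var}[t^*].$$
The learner and the data distributions may change with $n$.

Throughout, $W$ is an independent standard normal variable with density $\varphi$, and $z=\Phi^{-1}(1-\alpha/2)$. For $x\in[0,1]$ we set
$$H_\lambda(x)=\Phi\big(\Phi^{-1}(x)+\lambda\big),\qquad I(x)=\varphi\big(\Phi^{-1}(x)\big).$$

**Little bags.** Fix $p\in(1-e^{-1},1)$, for instance $p=2/3$, and let
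$$m=\lceil pn\rceil,\qquad \kappa=\sqrt{p/(1-p)}.$$
A little bag of $\ell$ replicates is formed as follows.

1. Draw $\ell$ independent bootstrap samples of indices. Let $D_b$ be the number of distinct indices in sample $b$.
2. Draw a uniformly random set $K\subset\{1,\dots,n\}$ of size $\max(m,D_1,\dots,D_\ell)$.
3. Independently for each sample, relabel its distinct indices by a uniformly random injection into $K$.
4. Train the learner on each relabeled sample, and let $T$ be the average of the $\ell$ predictions.

Relabeling preserves the pattern of ties, and the labels remain uniformly random given that pattern. Each replicate is therefore an exact bootstrap replicate, and $\mathbb E_*[T]=\hat\theta^\infty$.

We assume $\log\ell=o(n)$. Since $\mathbb E[D_b]/n\to1-e^{-1}<p$, the bounded differences inequality gives, for some $c>0$ and all large $n$,
$$\pi_n:=\mathbb P(|K|\ne m)\le\ell e^{-cn}.\tag{1}$$
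In particular $n\pi_n\to0$, and $q_n:=\mathbb P(i\notin K)\to1-p$.

**The interval.** Form $L$ independent little bags, for a total of $B=L\ell$ replicates. Sort their averages as $T_{(1)}\le\dots\le T_{(L)}$, and define
$$\hat M_\lambda=\sum_{j=1}^L\left[H_{-\lambda}\Big(\frac jL\Big)-H_{-\lambda}\Big(\frac{j-1}L\Big)\right]T_{(j)},\qquad \mathcal C(r)=\big[\hat M_{-\kappa r},\ \hat M_{\kappa r}\big].\tag{2}$$
The bagged prediction is $\hat\theta^B=\hat M_0$, and our interval is $\mathcal C(z)$. When $\ell=1$, the $T_j$ are the trees of an ordinary forest, so (2) can be applied to a forest that has already been grown.

**Coverage.** Let $\mu$ be the law of $T$ given the data, and let $\mu_i$ be its law given also that $i\notin K$. Define
$$\hat\sigma^2=\operatorname{Var}_*[T],\qquad \hat a=\mathbb E_*|T-\hat\theta^\infty|,\qquad \Delta_i=d_1(\mu,\mu_i),$$
where $d_k$ is the Wasserstein distance of order $k$. Thus $\Delta_i$ is a jackknife-after-bootstrap difference for the whole law of $T$. We consider three conditions, relative to some deterministic scale $s_n>0$ that need not be known.

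- **(A1)** $\hat\sigma=O_P(s_n)$.
- **(A2)** $\max_i\Delta_i=o_P(s_n)$.
- **(A3)** $\hat a/s_n$ is bounded away from zero in probability.

Conditions (A1) and (A3) say that $s_n$ is the scale on which little bags vary. Condition (A2) says that no single observation matters on that scale.

**Theorem 1.** *Assume (A1) and (A2), and let $L\to\infty$ at any rate. For every $r>0$ and $\varepsilon>0$, uniformly in $y\in\mathbb R$,*
$$\begin{aligned}
\mathbb P\big(\hat M_{\kappa r}\ge y-\varepsilon s_n\big)&\ge H_r\big(\mathbb P(\hat\theta^\infty\ge y)\big)-o(1),\\
\mathbb P\big(\hat M_{-\kappa r}\le y+\varepsilon s_n\big)&\ge H_r\big(\mathbb P(\hat\theta^\infty\le y)\big)-o(1).
\end{aligned}\tag{3}$$
*If (A3) also holds, then (3) holds with $\varepsilon=0$, and each of the following events has probability at least $1-\alpha-o(1)$.*

*(i) $\mathcal C(z)$ contains a given median of the sampling distribution of $\hat\theta^\infty$.*

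*(ii) $\mathcal C(\sqrt2\,z)$ contains the value of $\hat\theta^\infty$ computed from an independent copy of the training set.*

*(iii) $\mathcal C(z)$ contains $\mathbb E[\hat\theta^\infty]$, provided that $(\hat\theta^\infty-\mathbb E[\hat\theta^\infty])/\sqrt V$ has a continuous symmetric limit law.*

*Without (A3), the same statements hold after moving each endpoint outward by $\varepsilon s_n$.*

Parts (i) and (ii) require no limit law and no moments of the sampling distribution. Some extra condition is needed in (iii), because the mean can be moved by events of vanishing probability, which (A1)–(A3) ignore. As with the jackknife, the interval describes sampling variability and does not account for the bias of the forest.

**Length.** The next result shows that this generality costs nothing asymptotically in the classical setting. For i.i.d. data, call $\phi_n$ a *score* if $\phi_n(Z_1)\in\mathbb R^k$ has mean zero and identity covariance, with $k$ fixed, and
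$$\mathbb E\big[|\phi_n(Z_1)|^2;\ |\phi_n(Z_1)|>\varepsilon\sqrt n\big]\to0\quad\text{for all }\varepsilon>0.$$
Write
$$S=\frac1{\sqrt n}\sum_{i=1}^n\phi_n(Z_i),\qquad S_K=\frac{\sqrt n}{|K|}\sum_{i\in K}\phi_n(Z_i),\qquad S^*=\frac1{\sqrt n}\sum_{i=1}^n\phi_n(Z_i^*).$$

**Theorem 2.** *Let $L\to\infty$. Suppose that, for a real-valued score, constants $c_n$, and a nonconstant, nondecreasing Lipschitz function $\psi$,*
$$\mathbb E\Big[\big((T-c_n)/s_n-\psi(S_K)\big)^2\Big]\to0.\tag{4}$$
*Then (A1)–(A3) hold. With $\bar\psi(x)=\mathbb E[\psi(x+W/\kappa)]$,*
$$(\hat M_{\kappa r}-c_n)/s_n=\bar\psi(S+r)+o_P(1)\quad\text{for every }r\in\mathbb R,$$
*and the coverage in Theorem 1(i) tends to exactly $1-\alpha$. If $\psi(x)=x$, the endpoints of $\mathcal C(z)$ are $\hat\theta^B\pm z\sqrt V\,(1+o_P(1))$.*

In particular, the constant $\kappa$ in Theorem 1 cannot be reduced.

**Number of replicates.** Validity puts no lower bound on $\ell$. To see what is needed for (4), let $\bar T=\mathbb E_*[T\mid K]$. On $\{|K|=m\}$, the replicates in a bag are i.i.d. given $K$ and the data, so
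$$\mathbb E\big[(T-\bar T)^2;\ |K|=m\big]\le v/\ell.$$
By (1), the complementary event is negligible if, for example, the learner is uniformly bounded and $1/V$ grows at most polynomially. If $\bar T$ satisfies (4) with $\psi(x)=x$, we can then attain the interval based on the true variance with any budget
$$B\gg v/V.$$
This is the order that makes the Monte Carlo variance bound $v/B$ for an ordinary forest's point prediction negligible relative to $V$. In comparison, the Monte Carlo variance formula of Wager et al. contains the term $2n\operatorname{Var}_*[t^*]^2/B^2$. It calls for $B\gg\sqrt n\,v/V$ even if one asks only for vanishing relative error.

## 3 Random Forest and Model Selection Examples

Theorem 1 applies to random forests through the auxiliary noise $\xi$. We now check its conditions in several settings. The proofs are in Appendix B.

### 3.1 Discrete Data Example

If every training example has many duplicates, then (A2) follows from (A1) whatever the learner does.

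**Proposition 3.** *Let $\nu=\min_i\#\{j:Z_j=Z_i\}$. For all large $n$ and every learner, $\max_i\Delta_i\le C\hat\sigma\nu^{-1/4}$, where $C$ depends only on $p$.*

Suppose the examples are i.i.d. from a discrete distribution whose smallest atom has mass much larger than $(\log n)/n$, as may happen in classification with binned features. Chernoff's bound and a union bound give $\nu\to\infty$ in probability. Conditions (A1) and (A2) then hold with $s_n^2=\mathbb E[\hat\sigma^2]$, whenever this is positive and finite. So (3) applies on such data to Breiman's forest with greedy splits and unlimited depth.

### 3.2 Model Selection Example

Near a tie, a rule that selects among finitely many models or splits typically behaves like a discontinuous function of a few normalized means.

**Proposition 4.** *Suppose that $(t^*-c_n)/s_n-\Psi(S^*)\to0$ in $L^2$ for a score in $\mathbb R^k$. Suppose also that $\Psi$ has at most linear growth, is continuous almost everywhere, and is not almost everywhere constant. Then (A1)–(A3) hold for every $\ell$ with $\log\ell=o(n)$.*

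For the stump of the introduction, let $Z_i\sim N(\beta/\sqrt n,1)$, $t^*=1\{\bar Z^*>0\}$ and $X=\sqrt n\bar Z$. Then
$$\hat\theta^\infty=\Phi(X)+o_P(1),\qquad \hat V_{IJ}^\infty=\varphi(X)^2+o_P(1),\tag{5}$$
where $\hat V^\infty_{IJ}=\sum_i\operatorname{Cov}_*[N_i^*,t^*]^2$ and $N_i^*$ counts the copies of example $i$ in the bootstrap sample.

At $\beta=0$, the mean and the median of $\hat\theta^\infty$ both equal $1/2$. The 95% IJ interval has limiting coverage
$$\mathbb P\big(|\Phi(W)-\tfrac12|\le1.96\,\varphi(W)\big)\approx\mathbb P(|W|\le1.19)\approx0.77.$$
With $L,\ell\to\infty$, our endpoints are $\Phi(X\pm z)+o_P(1)$. They cover the median with limiting probability $1-\alpha$ for every $\beta$.

No variance estimate is consistent in this example. Indeed $V\to\operatorname{Var}[\Phi(\beta+W)]$, which depends on $\beta$, while the laws of the data for different $\beta$ are mutually contiguous.

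### 3.3 Rare Label Example

Condition (A2) cannot be dropped from (3). Let the $Z_i$ be Bernoulli with mean $0.7/n$, let $t^*=\max_iZ_i^*$, and take $s_n=1$. The median of $\hat\theta^\infty$ tends to $1-e^{-1}$. However, with probability tending to $e^{-0.7}\approx0.497$, every observation is zero and so is every replicate.

#### Remark: Sub-bagging

The proofs of Theorems 1 and 2 use only three facts about the design:

- $T$ is computed from the examples in $K$, and $\mathbb E_*[T]=\hat\theta^\infty$.
- $K$ is independent of the data and uniform given its size.
- $n\pi_n\to0$.

Both theorems therefore also hold, for any $p\in(0,1)$, when the trees use subsamples of size at most $m$ drawn without replacement from a set $K$ of size $m$.

## 4 Monte Carlo Error of the Endpoints

For a law $\mu$ with finite variance and quantile function $Q$, define
$$M_\lambda(\mu)=\mathbb E\big[Q(\Phi(W+\lambda))\big]=\mathbb E\big[Q(\Phi(W))\,e^{\lambda W-\lambda^2/2}\big].$$
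Then $\hat M_\lambda=M_\lambda(\hat\mu)$, where $\hat\mu$ is the empirical law of $T_1,\dots,T_L$. We write $M_\lambda=M_\lambda(\mu)$ for the endpoint with $L=\infty$, so that $M_0=\hat\theta^\infty$.

The functional $M_\lambda$ is monotone in stochastic order and commutes with increasing affine maps. Replacing $T$ by $-T$ turns $M_\lambda$ into $-M_{-\lambda}$. If $F(y)=\mu((y,\infty))$, then $M_\lambda$ is the mean of the law with survival function $H_\lambda(F)$. Finally, $d_k$ is the $L^k$ distance between quantile functions, and $\|e^{\lambda W-\lambda^2/2}\|_3=e^{\lambda^2}$. Hölder's inequality therefore gives
$$|M_\lambda(\mu)-M_\lambda(\mu')|\le e^{\lambda^2}d_{3/2}(\mu,\mu')\le e^{\lambda^2}d_1(\mu,\mu')^{1/3}\,d_2(\mu,\mu')^{2/3}.\tag{6}$$

**Lemma 5.** *(a) For every $n$ and every learner, $\mathbb E_*|\hat M_\lambda-M_\lambda|\le4e^{\lambda^2}\hat\sigma L^{-1/12}$.*

*(b) If $\hat\sigma\le A$, $\hat a\ge1/A$ and $\lambda'<\lambda$, then $M_\lambda-M_{\lambda'}\ge c$ for a constant $c=c(A,\lambda,\lambda')>0$.*

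*Proof.* (a) Let $\hat F$ be the survival function of $\hat\mu$. At each $y$,
$$\mathbb E_*|\hat F-F|\le\min\Big\{2F(1-F),\ \sqrt{F(1-F)/L}\Big\}\le\sqrt2\,L^{-1/4}\{F(1-F)\}^{3/4}.$$
Chebyshev's inequality gives $F(1-F)\le\min\{1,\hat\sigma^2/(y-M_0)^2\}$. Integrating over $y$ yields $\mathbb E_*[d_1(\hat\mu,\mu)]\le9\hat\sigma L^{-1/4}$. Comparing both laws with the point mass at $M_0$ yields $\mathbb E_*[d_2(\hat\mu,\mu)]\le2\hat\sigma$. The claim follows from (6) and Hölder's inequality.

(b) The positive and negative parts of $T-M_0$ each have mean $\hat a/2$. By the Paley–Zygmund inequality, each exceeds $\hat a/4$ with probability at least $b=1/(16A^4)$. Hence $F\in[b,1-b]$ on an interval of length at least $1/(2A)$. Now use
$$M_\lambda-M_{\lambda'}=\int\{H_\lambda(F)-H_{\lambda'}(F)\}\,dy,$$
whose integrand is nonnegative everywhere and bounded below on that interval. ∎

The bound in (a) is crude, but it does not involve $n$. The number of bags should still be large in absolute terms: for $p=2/3$ and $\alpha=0.05$, the weights of the upper endpoint are centered near the 0.997 quantile.

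## 5 Sampling Distribution of the Endpoints

We first show that every resampling probability, on the probit scale, has jackknife standard error at most about $\kappa$. We then show that a statistic with jackknife standard error at most about 1 obeys the Gaussian isoperimetric inequality. Theorem 1 follows by applying these facts to the shift $\lambda$ at which $M_\lambda$ reaches a given level.

### 5.1 The Jackknife for a Resampling Probability

The following is a version, for our design, of the level-one inequality for functions with small influences (Khot et al., 2007).

**Lemma 6.** *Let $Y\in[0,1]$ be any function of a little bag. Put $F=\mathbb E_*[Y]$ and $c_i=F-\mathbb E_*[Y\mid i\notin K]$. Then*
$$\|c\|_2\le\kappa I(F)+C\|c\|_\infty^{1/2}+o(1),$$
*where $C$ depends only on $p$, and the $o(1)$ term is deterministic and independent of $Y$ and of the data. In particular, $\|c\|_2$ is bounded by a constant for large $n$.*

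*Proof.* Let $\chi_i=1\{i\in K\}-(1-q_n)$, so that $q_nc_i=\mathbb E_*[Y\chi_i]$. For a unit vector $w$ with average entry $\bar w$, put $\tilde w_i=w_i-\bar w$. Then
$$\sum_iw_i\chi_i=\sum_{i\in K}\tilde w_i+\bar w\,(|K|-\mathbb E|K|).$$
The last term has second moment at most $\operatorname{Var}|K|/n\le n\pi_n$.

We now use the coupling of Hájek (1960). Let $K'$ contain each index independently with probability $p$. Realize $K$ and $K'$ as initial segments of one random permutation, independent of their sizes. The formula for sampling without replacement gives
$$\mathbb E\Big[\Big(\sum_{i\in K}\tilde w_i-\sum_{i\in K'}\tilde w_i\Big)^2\Big]\le\frac{\mathbb E\big||K|-|K'|\big|}n\to0.$$

For independent centered variables $X_i$ of total variance $\tau^2>0$, the mean central limit theorem states that the law of $\sum X_i$ is within $\tau^{-2}\sum\mathbb E|X_i|^3$ of $N(0,\tau^2)$ in $d_1$ (Goldstein, 2010). Take $X_i=\tilde w_i(1\{i\in K'\}-p)$, so that $|X_i|\le2\|w\|_\infty$. Uniformly over unit vectors $w$, we obtain
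$$d_1\Big(\operatorname{Law}\Big(\sum_iw_i\chi_i\Big),\ N\big(0,\,p(1-p)\|\tilde w\|_2^2\big)\Big)\le2\|w\|_\infty+o(1).\tag{7}$$

If $F\in\{0,1\}$, then $c=0$ and there is nothing to prove. Otherwise $\mathbb E[YW]\le I(F)$ under any coupling of $Y$ with a standard normal $W$. This follows by taking expectations in $Y(W-b)\le(W-b)_+$ with $b=-\Phi^{-1}(F)$. For $c\neq0$, apply (7) with $w=c/\|c\|_2$ to get
$$q_n\|c\|_2\le\sqrt{p(1-p)}\,I(F)+2\|c\|_\infty/\|c\|_2+o(1).$$
If $\|c\|_2\le\|c\|_\infty^{1/2}$, the lemma is immediate. Otherwise the middle term is at most $2\|c\|_\infty^{1/2}$, and we divide by $q_n\to1-p$. ∎

### 5.2 An Isoperimetric Inequality for the Jackknife

The next lemma is Bobkov's (1997) inequality with leave-one-out differences in place of the gradient. The induction is Bobkov's; see also Barthe and Maurey (2000). Carrying a third-order error through an induction of this kind is the approach of De, Mossel and Neeman (2016).

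**Lemma 7.** *Let $f,f_1,\dots,f_n$ be functions of $Z_1,\dots,Z_n$ with values in $[\gamma,1-\gamma]$, where $\gamma>0$ and $f_i$ does not depend on $Z_i$. Then*
$$I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+\sum_i(f-f_i)^2}+C_\gamma\sum_i\mathbb E|f-f_i|^3.$$

*Proof.* The function $I$ is concave and satisfies $II''=-1$. Expand $\sqrt{I(x)^2+(x-b)^2}$ around $x=b$. The second-order terms cancel, so for $x,b\in[\gamma,1-\gamma]$,
$$\sqrt{I(x)^2+(x-b)^2}\ge I(b)+I'(b)(x-b)-C_\gamma|x-b|^3.$$
For a random variable $X\in[\gamma,1-\gamma]$, taking expectations and using concavity gives
$$I(\mathbb EX)\le\mathbb E\sqrt{I(X)^2+(X-b)^2}+C_\gamma\mathbb E|X-b|^3.\tag{8}$$

Write $\mathbb E_k=\mathbb E[\,\cdot\mid Z_1,\dots,Z_k]$ and $\delta_i=f-f_i$. Define
$$\Xi_k=\Big(I(\mathbb E_kf)^2+\sum_{i\le k}(\mathbb E_k\delta_i)^2\Big)^{1/2},\qquad R_k=\Big(I(\mathbb E_kf)^2+(\mathbb E_k\delta_k)^2\Big)^{1/2}.$$
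By independence, $b=\mathbb E_kf_k$ depends only on $Z_1,\dots,Z_{k-1}$. Applying (8) conditionally with $X=\mathbb E_kf$, and then Jensen's inequality, gives
$$I(\mathbb E_{k-1}f)\le\mathbb E_{k-1}R_k+C_\gamma\mathbb E_{k-1}|\delta_k|^3.$$
Convexity of the Euclidean norm now yields
$$\mathbb E_{k-1}\Xi_k\ge\Big((\mathbb E_{k-1}R_k)^2+\sum_{i<k}(\mathbb E_{k-1}\delta_i)^2\Big)^{1/2}\ge\Xi_{k-1}-C_\gamma\mathbb E_{k-1}|\delta_k|^3.$$
Take expectations and sum over $k$, noting that $\Xi_0=I(\mathbb Ef)$. ∎

**Lemma 8.** *For each $n$, let $u,u_1,\dots,u_n$ be functions of the data, with $u_i$ not depending on $Z_i$. Put $\delta=(u-u_i)_{i\le n}$. Suppose that $|u|$ and $\|\delta\|_2$ are bounded by a constant, that $\|\delta\|_\infty=o_P(1)$, and that $\|\delta\|_2\le1+o_P(1)$. Then, for every $r>0$,*
$$\mathbb P(u\le r)\ge H_r\big(\mathbb P(u\le0)\big)-o(1).$$

*Proof.* Fix $h>0$ with $2\sqrt h<r$. For $a\in[0,r]$ let
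$$f=\Phi\Big(\frac{a-u}h\Big),\qquad f_i=\Phi\Big(\frac{a-u_i}h\Big),\qquad G(a)=\mathbb Ef=\mathbb P(u+hW\le a).$$
All of these lie in a fixed interval $[\gamma,1-\gamma]$. Taylor's theorem gives $f-f_i=-I(f)\delta_i/h+O(\delta_i^2)$.

The vector of remainders has norm $O(\|\delta\|_\infty\|\delta\|_2)$, and $\sum_i|f-f_i|^3=O(\|\delta\|_\infty\|\delta\|_2^2)$. Both have vanishing expectation by bounded convergence, as does $(\|\delta\|_2-1)_+$. Lemma 7 therefore gives, uniformly in $a$,
$$I(G(a))\le\sqrt{1+h^{-2}}\ \mathbb E[I(f)]+o(1)=\sqrt{1+h^2}\ G'(a)+o(1).$$
Since $I(G)\ge I(\gamma)$, this says that $(\Phi^{-1}\circ G)'\ge(1+h^2)^{-1/2}-o(1)$. Integrating,
$$G(r-\sqrt h)\ge H_\rho\big(G(\sqrt h)\big)-o(1),\qquad\text{where }\rho=\frac{r-2\sqrt h}{\sqrt{1+h^2}}.$$
Also,
$$G(\sqrt h)\ge\mathbb P(u\le0)-\Phi(-h^{-1/2}),\qquad G(r-\sqrt h)\le\mathbb P(u\le r)+\Phi(-h^{-1/2}).$$
Let $n\to\infty$ and then $h\to0$, using the uniform continuity of $(\rho,x)\mapsto H_\rho(x)$ on $[0,r]\times[0,1]$. ∎

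### 5.3 Proof of Theorem 1

Replacing $t$ by $-t$ exchanges the two lines of (3), so we prove the first. For uniformity it is enough to treat an arbitrary sequence $y=y_n$. Replacing $t$ by $(t-y_n)/s_n$, we may assume that $y=0$ and $s_n=1$. Fix $\varepsilon,\eta>0$. By (A1), there is an $A$ with $\mathbb P(\hat\sigma>A)\le\eta$ for large $n$.

*Step 1: Reduction to finitely many probabilities.* Take an integer $J>3$ and $\gamma\in(0,1/2)$, to be chosen below, and let $R=J\varepsilon$. Modify $T$ in three stages:

1. Clip it to $[-R,R]$.
2. Round it at random, without bias, to an adjacent multiple of $\varepsilon$.
3. Replace it by $R$ with probability $\gamma$, and by $-R$ with probability $\gamma$.

For $-J\le j<J$, the result exceeds $j\varepsilon$ with conditional probability
$$F_j=\mathbb E_*[g_j(T)],\qquad g_j(x)=\gamma+(1-2\gamma)\min\{1,(x/\varepsilon-j)_+\}.$$
The value of the functional $M_\lambda$ at its law is thus
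$$M^\circ_\lambda=-R+\varepsilon\sum_{j=-J}^{J-1}H_\lambda(F_j).$$
We claim that $J$ and $\gamma$ can be chosen, independently of $n$, so that on $\{\hat\sigma\le A\}$,
$$M_0\ge0\ \Longrightarrow\ M_0^\circ\ge-3\varepsilon,\qquad\quad M^\circ_{\kappa r}\ge-3\varepsilon\ \Longrightarrow\ M_{\kappa r}\ge-6\varepsilon.\tag{9}$$

Let $\lambda\in\{0,\kappa r\}$. Rounding changes the functional by at most $\varepsilon$, by monotonicity. For given $J$, the third stage changes it by at most $\varepsilon$ once $\gamma$ is small, by uniform continuity of $H_\lambda$. For the clipped variable $T^c$ there are two cases.

If $|M_0|\le R/2$, then $\mathbb E_*|T-T^c|^{3/2}\le A^2(R/2)^{-1/2}$. By (6), clipping changes the functional by at most $\varepsilon$ once $R$ is large. Hence $|M_\lambda-M_\lambda^\circ|\le3\varepsilon$, which gives (9).

If $|M_0|>R/2$, apply (6) with $\mu'$ a point mass. The functional of $T$ is within $Ae^{\lambda^2}$ of $M_0$, and the functional of $T^c$ is within $Ae^{\lambda^2}$ of the clipped value of $M_0$. For large $R$, both $M_\lambda$ and $M_\lambda^\circ$ then have the sign of $M_0$ and modulus greater than $3\varepsilon$. This also gives (9).

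*Step 2: The critical shift.* As a function of $\lambda$, $M_\lambda^\circ$ increases strictly from $-R$ to $R$. Define $u$ by $M^\circ_{\kappa u}=-3\varepsilon$. By the implicit function theorem, $u$ is a smooth function of $(F_j)\in[\gamma,1-\gamma]^{2J}$, and this function does not depend on $n$. Its derivatives are
$$\frac{\partial u}{\partial F_j}=-\frac{\omega_j}{\kappa I(F_j)},\qquad \omega_j=\frac{\varphi(\Phi^{-1}(F_j)+\kappa u)}{\sum_k\varphi(\Phi^{-1}(F_k)+\kappa u)}.$$
The weights $\omega_j$ are positive and sum to one.

Let $u_i$ be the same function evaluated at $F_{ji}=\mathbb E_*[g_j(T)\mid i\notin K]$. Since $T$ uses only the examples in $K$, $u_i$ does not depend on $Z_i$. Put $c_{ji}=F_j-F_{ji}$ and $c_j=(c_{ji})_{i\le n}$. Because $g_j$ is $(1/\varepsilon)$-Lipschitz, (A2) gives
$$\|c_j\|_\infty\le\max_i\Delta_i/\varepsilon=o_P(1).$$
By Lemma 6, $\|c_j\|_2$ is bounded by a constant and is at most $\kappa I(F_j)+o_P(1)$. Taylor's theorem gives
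$$\delta_i:=u-u_i=-\sum_j\frac{\omega_jc_{ji}}{\kappa I(F_j)}+O\Big(\sum_jc_{ji}^2\Big).$$
Thus $\|\delta\|_\infty=o_P(1)$, the norm $\|\delta\|_2$ is bounded by a constant, and
$$\|\delta\|_2\le\sum_j\omega_j\frac{\|c_j\|_2}{\kappa I(F_j)}+O\Big(\sum_j\|c_j\|_\infty\|c_j\|_2\Big)\le1+o_P(1).$$
So Lemma 8 applies to $u$.

*Step 3: The inequality.* By (9),
$$\mathbb P(u\le0)\ge\mathbb P(\hat\theta^\infty\ge0)-\eta,\qquad \mathbb P(M_{\kappa r}\ge-6\varepsilon)\ge\mathbb P(u\le r)-\eta.$$
Combine these bounds with Lemma 8. Since $\eta$ and $\varepsilon$ were arbitrary,
$$\mathbb P(M_{\kappa r}\ge-\varepsilon)\ge H_r\big(\mathbb P(\hat\theta^\infty\ge0)\big)-o(1)\quad\text{for all }r,\varepsilon>0.\tag{10}$$
Lemma 5(a) and (A1) give $\hat M_{\kappa r}-M_{\kappa r}=o_P(1)$, which proves (3).

*Step 4: Removing $\varepsilon$.* Assume (A3), and fix $r'\in(0,r)$ and $\eta>0$. By both parts of Lemma 5, there is an $\varepsilon>0$ such that $\hat M_{\kappa r}\ge M_{\kappa r'}+\varepsilon$ with probability at least $1-\eta$ for large $n$. Applying (10) at $r'$ gives
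$$\mathbb P(\hat M_{\kappa r}\ge0)\ge H_{r'}\big(\mathbb P(\hat\theta^\infty\ge0)\big)-\eta-o(1).$$
Now let $\eta\to0$ and $r'\uparrow r$.

*Step 5: Coverage.* If $y$ is a median, both lower bounds in (3) with $r=z$ are at least $H_z(1/2)-o(1)=1-\alpha/2-o(1)$. This proves (i). Part (iii) follows in the same way, since both probabilities inside $H_z$ tend to $1/2$ at $y=\mathbb E[\hat\theta^\infty]$.

For (ii), let $\theta'$ be the independent copy and let $\zeta(y)=\mathbb P(\hat\theta^\infty\ge y)$. The variable $\zeta(\theta')$ stochastically dominates the uniform variable $\Phi(W)$. Since (3) is uniform in $y$, we may integrate it over the law of $\theta'$:
$$\mathbb P(\hat M_{\kappa r}\ge\theta')\ge\mathbb E[\Phi(W+r)]-o(1)=\Phi(r/\sqrt2)-o(1).$$
The lower endpoint is symmetric, and we take $r=\sqrt2\,z$. Without (A3), the same arguments apply to the widened endpoints. ∎

## 6 Conclusion

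We have shown that the replicates of a bagged predictor yield an asymptotically valid interval without a central limit theorem or a consistent variance estimate. The interval requires only a sort, applies to the ordinary bootstrap, and matches the Gaussian interval based on the true variance in the asymptotically linear case.

The guarantee is asymptotic, and outside the setting of Theorem 2 the interval may be conservative, especially for small $\ell$. We have not verified (A2) for fully grown greedy trees on continuous features. Deciding when it holds there is a natural next question.

## Appendix A. Proof of Theorem 2

Throughout the appendices we normalize so that $c_n=0$ and $s_n=1$. The Lindeberg condition on a score implies that $\max_i|\phi_n(Z_i)|=o_P(\sqrt n)$, that the sample covariance of the $\phi_n(Z_i)$ tends to the identity in probability, and that $S$ is asymptotically standard normal.

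**A way to check (A2).** Given $|K|=m$, define *replacing $i$* as follows. If $i\in K$, choose $j\notin K$ uniformly and substitute $j$ for $i$ in $K$ and in all $\ell$ samples. If $i\notin K$, do nothing. The result has the law of a bag conditioned on $\{i\notin K,\,|K|=m\}$.

Let $T^\circ$ be a statistic of the bag that is bounded by a constant, and let $T^{\circ,i}$ be its value after replacing $i$. Then
$$\max_i\Delta_i\le(1+q_n^{-1})\,\mathbb E_*|T-T^\circ|+\max_i\mathbb E_*\big[|T^\circ-T^{\circ,i}|\ \big|\ |K|=m\big]+O(\pi_n).\tag{11}$$
The first term pays for substituting $T^\circ$ for $T$ in both $\mu$ and $\mu_i$. The last term pays for conditioning both laws on $|K|=m$. The middle term is the cost of the coupling.

**The proof.** We have $\mathbb E_*[S_K]=S$, and the formula for sampling without replacement gives $\operatorname{Var}_*[S_K]\to(1-p)/p=\kappa^{-2}$ in probability. Moreover,
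$$S_K-S=\frac n{|K|}\sum_iw_i\chi_i,\qquad w_i=\frac{\phi_n(Z_i)}{\sqrt n}-\frac Sn.$$
Here $\sum_iw_i=0$, while $\|w\|_2\to1$ and $\|w\|_\infty\to0$ in probability. By (7), the conditional law of $S_K-S$ tends weakly to $N(0,\kappa^{-2})$ in probability. Since the second moments converge, the convergence also holds in $d_2$. Together with (4), this gives
$$d_2\Big(\mu,\ \operatorname{Law}\big(\psi(S+W/\kappa)\mid S\big)\Big)=o_P(1).\tag{12}$$

The standard deviation and the mean absolute deviation of $\psi(x+W/\kappa)$ are positive continuous functions of $x$. As $S$ is tight, (12) gives (A1) and (A3).

For (A2), take $T^\circ$ in (11) to be $\psi(S_K)$ clipped at a large constant. The second moment of $\psi(S_K)$ is bounded, so $\limsup\mathbb E|T-T^\circ|$ can be made arbitrarily small. Replacing one index moves $S_K$ by at most $2\sqrt n\max_i|\phi_n(Z_i)|/m=o_P(1)$. Hence (A2) holds.

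By (6), (12) and Lemma 5(a),
$$\hat M_{\kappa r}=\mathbb E\big[\psi\big(S+(W+\kappa r)/\kappa\big)\mid S\big]+o_P(1)=\bar\psi(S+r)+o_P(1).$$
Likewise $\hat\theta^\infty=\bar\psi(S)+o_P(1)$. The function $\bar\psi$ is continuous and strictly increasing. So every median of $\hat\theta^\infty$ tends to $\bar\psi(0)$, and the coverage tends to $\mathbb P(|W|\le z)=1-\alpha$.

If $\psi(x)=x$, then (4) and Jensen's inequality give $\hat\theta^\infty-S\to0$ in $L^2$. Hence $V\to1$, which proves the last claim. ∎

## Appendix B. Details of the Examples

**Proof of Proposition 3.** The design is invariant under relabeling, so $Z_i=Z_j$ implies $\mu_i=\mu_j$. Let $F$ and $F_i$ be the survival functions of $\mu$ and $\mu_i$. Lemma 6 with $Y=1\{T>y\}$ gives
$$\nu\,(F(y)-F_i(y))^2\le\sum_j(F(y)-F_j(y))^2\le C_1^2,$$
where $C_1$ depends only on $p$. Since $\mu_i\le\mu/q_n$, Chebyshev's inequality also gives $|F(y)-F_i(y)|\le\hat\sigma^2/\{q_n(y-M_0)^2\}$. Integrating the smaller of the two bounds,
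$$\Delta_i=\int|F-F_i|\,dy\le4\hat\sigma\,(C_1/q_n)^{1/2}\,\nu^{-1/4}.\qquad∎$$

**Proof of Proposition 4.** In this proof, $W$ is a standard normal vector in $\mathbb R^k$. Since $\mathbb E|S^*|^2\le2k$, the second moment of $t^*$ is bounded, which gives (A1).

Applying the Lindeberg theorem to $S$, and conditionally to $S^*-S$, shows that $S^*$ tends in law to $\sqrt2W$. Given $\eta>0$, choose a bounded Lipschitz function $\Psi^\circ$ with $\mathbb E|\Psi-\Psi^\circ|(\sqrt2W)\le\eta$. Let $T^\circ$ be the average of $\Psi^\circ(S^*)$ over the bag. Continuous mapping and uniform integrability give $\limsup\mathbb E|T-T^\circ|\le\eta$.

Replacing $i$ moves $S^*$ by at most $2N_i^*\max_j|\phi_n(Z_j)|/\sqrt n$, and $N_i^*$ has mean 1 given $|K|=m$. The middle term of (11) is therefore $o_P(1)$, and (A2) follows.

For (A3) we use the following case of the permutation central limit theorem of Hájek (1961). Let $a,b\in\mathbb R^m$ have zero sums, with $\|a\|_\infty\to0$, with $\|a\|_2$ and $m^{-1}\sum b_i^4$ bounded, and with $m^{-1}\|a\|_2^2\|b\|_2^2\to\tau^2>0$. Then $\sum_ia_ib_{\rho(i)}$ tends in law to $N(0,\tau^2)$ for a uniformly random permutation $\rho$.

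On $\{|K|=m\}$,
$$S^*-S_K=n^{-1/2}\sum_{i\in K}(N_i^*-n/m)\,\phi_n(Z_i).$$
The counts are exchangeable within $K$, have bounded fourth moments, and satisfy
$$n^{-1}\sum_{i\in K}(N_i^*-n/m)^2\to\tau^2:=2-1/p$$
in probability. Applying the theorem to each linear combination of coordinates, we see that the law of $S^*-S_K$, given the data and $K$, tends to that of $\tau W$ in probability. By tightness of $S_K$, continuous mapping and bounded second moments,
$$\bar T-\psi(S_K)\to0\ \text{ in }L^1,\qquad\text{where }\psi(x)=\mathbb E[\Psi(x+\tau W)].\tag{13}$$

The function $\psi$ is continuous and has at most linear growth. It is nonconstant, because Gaussian convolution is injective on functions of polynomial growth. Jensen's inequality gives $\hat a\ge\mathbb E_*|\bar T-\mathbb E_*\bar T|$. By (13) and the conditional limit of $S_K-S$ from Appendix A, the right side equals the conditional mean absolute deviation of $\psi(S+W/\kappa)$, up to $o_P(1)$. That is a positive continuous function of the tight vector $S$, which proves (A3). ∎

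**The stump.** The first part of (5) is the bootstrap central limit theorem. For the second, write $C_i=\operatorname{Cov}_*[N_i^*,t^*]$. By symmetry of the draws, $C_i$ is the change in $\mathbb E_*[t^*]$ caused by fixing the first draw to be example $i$.

Replace the step function by a smooth increasing function $\Psi$ with values in $[0,1]$ and bounded derivatives. Taylor expansion in the first draw gives
$$C_i=\frac{Z_i-\bar Z}{\sqrt n}\big\{\mathbb E[\Psi'(X+W)\mid X]+o_P(1)\big\}+O\Big(\frac{Z_i^2+n^{-1}\sum_jZ_j^2}n\Big),$$
where the $o_P(1)$ term does not depend on $i$. Gaussian integration by parts then gives $\|C\|_2=\mathbb E[W\Psi(X+W)\mid X]+o_P(1)$.

The covariance matrix of the counts has operator norm 1, so $\|C\|_2$ is a 1-Lipschitz function of $t^*\in L^2(\mathbb P_*)$. We may therefore let $\Psi$ tend to the step function, which gives $\|C\|_2=\varphi(X)+o_P(1)$.

Finally, (13) holds with $\psi(x)=\Phi((x+\beta)/\tau)$ and $S=X-\beta$. All predictions are bounded, so (4) holds when $\ell\to\infty$. Since $\tau^2+\kappa^{-2}=1$, we have $\bar\psi(x)=\Phi(x+\beta)$, and Theorem 2 gives the endpoints $\Phi(X\pm z)+o_P(1)$.

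## References

S. Athey, J. Tibshirani and S. Wager. Generalized random forests. *Annals of Statistics*, 47, 2019.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Annales de l'IHP, Probabilités et Statistiques*, 36, 2000.

S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25, 1997.

L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

L. Breiman. Random forests. *Machine Learning*, 45, 2001.

P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30, 2002.

A. De, E. Mossel and J. Neeman. Majority is stablest: discrete and SoS. *Theory of Computing*, 12, 2016.

B. Efron. Jackknife-after-bootstrap standard errors and influence functions. *Journal of the Royal Statistical Society B*, 54, 1992.

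B. Efron. Estimation and accuracy after model selection. *Journal of the American Statistical Association*, 109, 2014.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5, 1960.

J. Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Annals of Mathematical Statistics*, 32, 1961.

J. R. Juergens. Jackknife variance estimation for Hájek-dominated generalized U-statistics. arXiv:2509.12356, 2025.

S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 2007.

A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman. The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society B*, 86, 2024.

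A. Kumar, A. Levine, S. Feizi and T. Goldstein. Certifying confidence via randomized smoothing. *Advances in Neural Information Processing Systems*, 33, 2020.

L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *Journal of Machine Learning Research*, 17, 2016.

W. Peng, T. Coleman and L. Mentch. Rates of convergence for random forests via generalized U-statistics. *Electronic Journal of Statistics*, 16, 2022.

W. Peng, L. Mentch and L. Stefanski. Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918, 2021.

D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22, 1994.

A. RoyChowdhury and H. Lam. Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243, 2026.

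J. Sexton and P. Laake. Standard errors for bagged and random forest estimators. *Computational Statistics & Data Analysis*, 53, 2009.

S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113, 2018.

S. Wager, T. Hastie and B. Efron. Confidence intervals for random forests: the jackknife and the infinitesimal jackknife. *Journal of Machine Learning Research*, 15, 2014. arXiv:1311.4555.

S. S. Wang. A class of distortion operators for pricing financial and insurance risks. *Journal of Risk and Insurance*, 67, 2000.

T. Xu, R. Zhu and X. Shao. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008, 2022.
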